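# A Square-Root Law for the Spurious Memories of Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network that stores $p$ random patterns on $N$ neurons by the Hebb rule also acquires unintended stable states. Their number has not been determined in the regime $1\ll p\ll N$, which contains the loads at which retrieval is exact. Known lower bounds are exponential in $p$, while counting cells of a hyperplane arrangement gives the upper bound $(eN/p)^p$. We show that, with high probability, the number of stable states is $\exp\Theta(p\min\{p,\log(N/p)\})$ for all $N\ge Cp$. We also find the leading constant. The number is $(N/p)^{(1/2+o(1))p}$ when $p\ll N\le p^{2+o(1)}$, and again when $N$ is superpolynomial in $p$ and at most $(\pi/2)^{2p}$. In the first range we obtain the states from fluctuations of the patterns. In the second we construct them from a large family of threshold functions that reproduce their own weights.

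## 1 Introduction

The Hopfield network [9] is the standard model of associative memory. With the Hebb rule it stores up to order $N/\log N$ random patterns exactly [11]. The same rule creates *spurious memories*, which are stable states other than the patterns. Retrieval stops at the first stable state it reaches, so their number is a basic property of the model.

Two regimes have been studied most. For fixed $p$ and $N\to\infty$, spurious memories are explicit mixtures of the patterns [1, 8]. For $p$ proportional to $N$, Gardner [7] computed the growth rate of their expected number. We ask how many there are in a *typical* network, over the whole range between these regimes.

This paper makes the following contributions.

1. We determine the logarithm of the number of stable states up to a constant factor, for all $N\ge Cp$ (Theorem 1).
2. We halve the exponent in the upper bound obtained by counting cells (Theorem 2).
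3. We prove a matching lower bound for $p\ll N\le p^{2+o(1)}$ (Theorem 3). For example, at $p=\lfloor N/(5\log N)\rfloor$, where all patterns are stable, there are $(\log N)^{(1/2+o(1))p}$ spurious memories.
4. We prove a matching lower bound for superpolynomial $N\le(\pi/2)^{2p}$ (Theorem 4). For larger $N$ the count lies between $2^{0.651p^2}$ and $2^{p^2}$.

## 2 Model Definition and Notations

Let $x_1,\dots,x_N$ be independent and uniform in $\{\pm1\}^p$. The vector $x_i$ lists the values of the $p$ patterns at neuron $i$. The coupling between distinct neurons $i,j$ is $x_i\cdot x_j$, and there are no self-couplings. The *load* is $\alpha=p/N$.

**Definition 1 (Stable states).** A state $\sigma\in\{\pm1\}^N$ is *stable* if $\sigma_i\sum_{j\ne i}(x_i\cdot x_j)\sigma_j\ge0$ for all $i$. The number of stable states is $Z$.

The patterns and their negatives contribute at most $2p$ to $Z$. Define
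$$m(\sigma)=\frac1N\sum_i\sigma_ix_i,\qquad F(w)=\frac1N\sum_i|w\cdot x_i|=\max_\sigma\, m(\sigma)\cdot w .$$

**Definition 2 (Chow vector).** Let $f_w(x)=\operatorname{sgn}(w\cdot x)$. Its *Chow vector* is $\operatorname{Ch}(w)=\mathbb E[xf_w(x)]$, where $x$ is uniform in $\{\pm1\}^p$.

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\operatorname{vol}$ is the uniform probability measure on the unit sphere. Positive constants $c,C$ may change between occurrences. "With high probability" (w.h.p.) refers to $p\to\infty$ with $N=N(p)$.

## 3 Problem Statement

We seek the typical value of $\log Z$ as a function of both $p$ and $N$.

**Theorem 1 (Number of stable states).** *There are absolute constants $c,C$ such that the following hold w.h.p.*

*(a) If $N\ge Cp$, then*
$$c\,p\min\{p,\log(N/p)\}\le\log Z\le C\,p\min\{p,\log(N/p)\}.$$

*(b) Suppose that $N/p\to\infty$ and $N\le p^{2+o(1)}$, or that $\log N/\log p\to\infty$ and $N\le(\pi/2)^{2p}$. Then*
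$$\log Z=\left(\tfrac12+o(1)\right)p\log(N/p).$$

The proof is assembled at the end of Section 6.

### 3.1 Related Work

Amit, Gutfreund and Sompolinsky [1] found symmetric mixture states, of which there are order $3^p$. Newman [13] and Komlós and Paturi [10] gave rigorous results on extraneous minima. Lower bounds exponential in $p$ appear in [10] and, for suitable orthogonal patterns, in Bruck and Roychowdhury [4].

The closest recent work is by Gayrard [8]. She constructs mixtures of any fixed number of patterns and proves their stability for $p$ up to order $N/\log N$. For fixed $p$, her list has $2^{O(p\log p)}$ members. The paired dyadic weights in our Lemma 4 occur in her family.

The exponent in Gardner's first moment calculation [7] behaves as $\frac\alpha2\log\frac1\alpha$ per neuron at small fixed load. This agrees with Theorem 1(b). A first moment does not give a lower bound on the typical count, however, and the calculation does not cover vanishing load.

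We use several established techniques. Bansal, Anand and Bhattacharyya [2] identify the one-flip stable states of a restricted Boltzmann machine with fixed points of an upward and a downward pass, and count them through row and column sums. Section 4 uses the corresponding reformulation. Second moment arguments for stable local optima appear in [5, 12]. Strengthening a second moment bound by concentration is due to Frieze [6].

## 4 An Upper Bound on the Number of Stable States

**Lemma 1.** *A state $\sigma$ is stable if and only if no single flip increases $|m(\sigma)|$. In that case $S=Nm(\sigma)$ satisfies $S\cdot x_i\neq0$ and $\sigma_i=f_S(x_i)$ for all $i$. In particular, $S=\sum_ix_if_S(x_i)$.*

*Proof.* Stability at $i$ says $\sigma_i\,x_i\cdot S\ge p$. Flipping $i$ changes $|S|^2$ by $4(p-\sigma_i\,x_i\cdot S)$. ∎

There are about $(N/\sqrt p)^p$ candidates for $S$. Almost every coordinate of the fixed point equation holds with conditional probability $O(N^{-1/2})$. This is the origin of the square root.

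**Theorem 2 (Upper bound).** *Always $Z\le2^{p^2}$. If $N\ge Cp$, then w.h.p.*
$$\log Z\le(p/2+1)\log(N/p)+Cp.$$

*Proof.* See Supplementary material B.

## 5 Networks with at Most Quadratically Many Neurons

Fix $\varepsilon\in(0,1/4]$ and a small constant $\alpha_0$. In this section we assume
$$p^{-1-\varepsilon/10}\le\alpha\le\alpha_0,\qquad\text{and set}\qquad\delta=\alpha^{1-\varepsilon},\quad\gamma=\delta\sqrt{\alpha\delta}.\tag{1}$$

**Definition 3 (Traps).** A unit vector $w$ is a *$y$-trap* if $F(w+\delta v)\le\sqrt{1+\delta^2}\,F(w)-y$ for every unit vector $v\perp w$.

**Lemma 2.** *Let $p\ge16$. If $w$ is a $\gamma$-trap and $F(w)\ge1/2$, then some stable state $\sigma$ has $m(\sigma)/|m(\sigma)|$ within distance $\delta$ of $w$.*

*Proof.* See Supplementary material C.

We obtain a trap from two events. The tangential gradient of $F$ is of order $\sqrt{\alpha\delta}$, which has probability about $\delta^{p/2}$. Also, slightly fewer neurons than usual have $|w\cdot x_i|\lesssim\delta$, which costs only $e^{-O(p)}$. A cap of radius $\delta$ has volume about $\delta^p$, so we aim for about $\delta^{-p/2}$ separated traps.

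**Lemma 3.** *For every $\eta>0$, if $\alpha_0=\alpha_0(\varepsilon,\eta)$ is small enough and $p$ is large, then*
$$\Pr\left[\operatorname{vol}\{2\gamma\text{-traps}\}\ge\delta^{p/2}e^{-Cp}\right]\ge e^{-\eta\delta p}.$$

*Proof.* See Supplementary material D.

The factor $\delta$ in the last exponent is what allows concentration to raise this probability to $1-o(1)$.

**Theorem 3 (Lower bound from traps).** *Under (1), with $\alpha_0=\alpha_0(\varepsilon)$ small enough, w.h.p. $Z\ge(N/p)^{(1/2-\varepsilon)p}$.*

*Proof.* See Supplementary material E.

## 6 Networks with More than Quadratically Many Neurons

For large $N$, the overlap of the state $\sigma_i=f_w(x_i)$ is close to $\operatorname{Ch}(w)$. We therefore look for integer vectors that are almost proportional to their Chow vectors. It turns out that $O(\log p)$ coordinates can enforce this property while leaving the others essentially free.

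**Lemma 4.** *Let $b=165/2048$. Let $p$ be large and let $Q=100\cdot2^K$, with $K$ an integer, satisfy $\sqrt p\log p\le Q\le p^{-C}(\pi/2)^p$. There are at least*
$$\left(\frac{Q}{C\sqrt{p\log Q}}\right)^{p-C\log p}$$
*vectors $n\in\mathbb Z^p$ with odd coordinate sum such that $\|\operatorname{Ch}(n)-bn/Q\|_1\le b/(4Q)$.*

*Proof.* See Supplementary material F.

**Theorem 4 (Lower bound from mixtures).** *Fix $\varepsilon>0$. If $N\ge p^{2+\varepsilon}$, then w.h.p.*
$$\log Z\ge(1-o(1))\,p\,\min\left\{\tfrac12\log(N/p^2),\ p\log(\pi/2)\right\}.$$

*Proof.* See Supplementary material G.

*Proof of Theorem 1.* Theorem 2 gives the upper bounds. For the lower bound in (a), use Theorem 3 with $\varepsilon=1/4$ if $N\le p^{2+1/40}$, and Theorem 4 otherwise. In the first range of (b), Theorem 3 applies with every fixed $\varepsilon$. In the second, use Theorem 4 and $\log(N/p^2)\sim\log(N/p)$. ∎

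**Table 1.** Bounds on $\log Z$, up to factors $1+o(1)$.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $p\ll N\le p^{2+o(1)}$ | $\frac p2\log(N/p)$ | the same |
| $N=p^k$, fixed $k>2$ | $\frac{k-2}2\,p\log p$ | $\frac{k-1}2\,p\log p$ |
| superpolynomial $N\le(\pi/2)^{2p}$ | $\frac p2\log N$ | the same |
| $N\ge(\pi/2)^{2p}$ | $p^2\log(\pi/2)$ | $p^2\log2$ |

## 7 Conclusion

Lowering the load makes the stored patterns more stable, but it also increases the number of spurious memories, and the increase continues until $N$ is exponential in $p$. We determined the order of $\log Z$ throughout this range, and its leading constant in two parts of it. We have not determined the leading constants in the second and fourth rows of Table 1.

# Supplementary material

## A Preliminary Facts and Notations

1. For a unit vector $z$, the variable $z\cdot x$ is subgaussian with an absolute constant, and $\mathbb E|z\cdot x|\ge1/\sqrt3$.

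2. If $N\ge Cp$, the following hold w.h.p., by standard random matrix and uniform convergence bounds [14].
   - The matrix with rows $x_i$ has operator norm at most $2\sqrt N$.
   - $1/2\le F\le2$ on the unit sphere.
   - For all $S,S'\in\mathbb R^p$, the fraction of indices $i$ with $(S\cdot x_i)(S'\cdot x_i)\ge0$ is within $1/4$ of its expectation. These sets form a class of VC dimension $O(p)$.

3. Put $\Phi(z)=\mathbb Ee^{iz\cdot x}=\prod_j\cos z_j$ and $D(z)=(\sum_j\sin^2z_j)^{1/2}$. The function $D$ is even, subadditive and 1-Lipschitz, and $|\Phi|\le e^{-D^2/2}$. If $\|z\|_\infty\le\pi/2$, then $0\le\Phi(z)\le e^{-|z|^2/2}$.

4. For a random vector $G$ in a $d$-dimensional Euclidean space,
$$\mathbb Ee^{-|G|^2/2\delta}=(\delta/2\pi)^{d/2}\int e^{-\delta|\theta|^2/2}\,\mathbb Ee^{i\theta\cdot G}\,d\theta.$$
For $y\ge Cd$, the region $\delta|\theta|^2\ge y$ contributes at most $e^{-y/4}$ in absolute value.

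5. Let $w,w'$ be unit vectors with coordinates bounded by $\omega$, and let $q=w\cdot w'$. The multivariate Berry–Esseen theorem for convex sets [3] gives
$$\left|\mathbb Ef_wf_{w'}-\tfrac2\pi\arcsin q\right|\le C\omega/\sqrt{1-q^2}.$$

## B Proof of Theorem 2

By Lemma 1, each stable state is induced by a cell of the arrangement of the $2^{p-1}$ hyperplanes $x^\perp$. There are at most $2^{p^2}$ cells.

Let $\mathcal G$ be the event in Fact 2. On $\mathcal G$ we have $|S|\le2N$, which leaves at most $(CN/\sqrt p)^p$ nonzero integer candidates. Fix one, and order its coordinates so that $|S_1|\le\dots\le|S_p|$. Condition on $S\cdot x_i\ne0$ for all $i$. The rows $y_i=x_if_S(x_i)$ are then independent and uniform on $\{y:S\cdot y>0\}$. Their column sums must equal $S$.

Reveal the columns in order. Before column $j\le p-2$, call row $i$ *free* if $\sum_{k<j}S_ky_{ik}\ge0$. For either value of $y_{ij}$, at least $1/8$ of the completions of a free row have $S\cdot y_i>0$. Indeed, it suffices that the last two terms be nonnegative and that the intermediate terms have a nonnegative sum. So in a free row each value of $y_{ij}$ has conditional probability at least $1/9$. If at least $N/4$ rows are free, column $j$ has the required sum with conditional probability at most $C/\sqrt N$.

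Let $S'$ be the restriction of $S$ to its first $j-1$ coordinates. Then $\Pr[(S\cdot x)(S'\cdot x)\ge0]\ge1/2$, so on $\mathcal G$ at least $N/4$ rows are free at every stage. Hence
$$\mathbb E[Z;\mathcal G]\le(CN/\sqrt p)^p(C/\sqrt N)^{p-2}\le N(CN/p)^{p/2}.$$
Markov's inequality completes the proof. ∎

## C Proof of Lemma 2

On the boundary of the cap of angle $\arctan\delta$ around $w$, we have $F\le F(w)-\gamma/2$. For a state $\sigma$, let
$$\mathcal C_\sigma=\{u:|u|=1,\ m(\sigma)\cdot u\ge F(w)-\gamma/4\}.$$
This set is connected. It avoids that boundary because $m(\sigma)\cdot u\le F(u)$.

Start from a state with $m(\sigma)\cdot w=F(w)$, so that $w\in\mathcal C_\sigma$. Perform flips that increase $|m|$ until a stable state is reached. Throughout, $|m|\ge F(w)\ge1/2$. Consecutive overlaps satisfy $|m'-m|^2=4p/N^2$ and $|m'|\ge|m|$. Since $\gamma\ge\alpha^2$,
$$m'\cdot\frac m{|m|}\ge|m|-\frac{2p}{N^2|m|}\ge F(w)-\frac{4\alpha^2}p\ge F(w)-\frac\gamma4 .$$
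Thus consecutive sets $\mathcal C_\sigma$ share the point $m/|m|$, and all of them lie inside the cap. ∎

## D Proof of Lemma 3

Here $o(\cdot)$ refers to $p\to\infty$ and $\alpha\to0$ jointly, subject to (1). The symbol $\tilde O$ hides powers of $\log p$, and *negligible* means smaller than every power of $1/p$. From (1),
$$\delta p\ge p^{0.9\varepsilon},\qquad\sqrt{\alpha\delta}\ge p^{-1+0.4\varepsilon},\qquad\delta N=p\alpha^{-\varepsilon},\qquad N\le p^3.\tag{2}$$
In particular, $\tilde O(1)=o(\delta p)$.

### D.1 Regular directions

Let $\omega=p^{-1/2}\log p$. Call a unit vector $w$ *regular* if $\|w\|_\infty\le\omega$, if $w\cdot x\ne0$ on the cube, and if
$$D(\tau w)\ge c\min\{|\tau|,\sqrt p\}\qquad\text{for }|\tau|\le p^{11}.\tag{3}$$

Regular vectors have volume $1-o(1)$. To see this, write $w=z/|z|$ with independent $z_j\sim\mathcal N(0,1/p)$. W.h.p. the first two conditions hold and $|z|\in[1/2,2]$. For $|\tau|\le1/\omega$, (3) follows from the first condition. For larger $\tau$, $D(\tau z)^2$ is a sum of independent $[0,1]$ variables with mean at least $c\min\{\tau^2,p\}$. Apply Chernoff's bound at the integers $1/(3\omega)\le|\tau|\le3p^{11}$, and use the Lipschitz property.

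Call $(w,w')$ *resonant* if $D(\tau w+\tau'w')\le\log p$ for some $\tau,\tau'$ with $1/(2\omega)\le\max\{|\tau|,|\tau'|\}\le p^2$. For regular $w$,
$$\operatorname{vol}\{w':(w,w')\text{ is resonant}\}\le p^{-cp}.\tag{4}$$
Indeed, (3) forces $|\tau'|\ge p^{0.4}$. Write $w'=z/|z|$, and recall that $|z|$ is independent of $w'$. If $|z|\in[1/2,2]$, rounding gives integers $k,k'=O(p^2)$ with $|k'|\ge p^{0.4}/3$ and $D(kw+k'z)\le2\log p$. At least half the coordinates then satisfy $|\sin(kw_j+k'z_j)|\le p^{-0.4}$. For fixed $k,k'$, these events are independent and each has probability at most $Cp^{-0.3}$. A union bound proves (4).

From now on, $w,w'$ are regular and $a=w\cdot x$.

### D.2 Thin slabs

We have $e^{-a^2/2\rho^2}=\mathbb E_\tau e^{i\tau a}$ for $\tau\sim\mathcal N(0,\rho^{-2})$. Also, $|\cosh(y+i\vartheta)|\le\cosh(y)\,e^{-c\sin^2\vartheta}$ for $|y|\le1$. Together with (3), these give
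$$\mathbb E\big[e^{|z\cdot x|}e^{-(a-y)^2/2\rho^2}\big]\le C\,\mathbb E_\tau e^{-cD(\tau w)^2}\le C\rho\tag{5}$$
for all $|z|\le1$, $y\in\mathbb R$ and $\rho\ge p^{-10}$.

Now fix $\rho=c_0\delta$, with $c_0$ a small absolute constant, and put $\chi_w=e^{-a^2/2\rho^2}$. In the expectations below, frequencies $|\tau|>1/(2\omega)$ are negligible by (3). For smaller frequencies we use Fact 3 and $\Phi(\tau w)\ge e^{-\tau^2/2}(1-C\tau^4\omega^2)$. For unit $v\perp w$, this yields
$$\mathbb E\chi_w=\frac{\rho\,(1+O(\omega^2))}{\sqrt{1+\rho^2}},\qquad\mathbb E[\chi_w\cos(v\cdot x)]=\mathbb E_\tau\Phi(v+\tau w)\le0.61\rho.\tag{6}$$

For a nonresonant pair with $q=w\cdot w'$, the same argument bounds $\mathbb E\chi_w\chi_{w'}$, up to a negligible error, by
$$\mathbb E_{\tau,\tau'}e^{-|\tau w+\tau'w'|^2/2}=\rho^2\big((1+\rho^2)^2-q^2\big)^{-1/2}.$$
Consequently
$$\operatorname{Cov}(\chi_w,\chi_{w'})\le C\delta^2\big(q^2/\sqrt{1-q^2}+\omega^2\big).\tag{7}$$

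### D.3 A change of measure that favors traps

For unit $v\perp w$, let
$$\Delta_v(x)=|a+\delta\,v\cdot x|-\sqrt{1+\delta^2}\,|a|.$$
Then $w$ is a $y$-trap exactly when $N^{-1}\sum_i\Delta_v(x_i)\le-y$ for all such $v$. We first show that
$$|\mathbb E\Delta_v|\le C(\delta\omega^2+\delta^4)=o(\gamma).\tag{8}$$

Put $u=(w+\delta v)/\sqrt{1+\delta^2}$, so that $|u-w|\le\delta$. We have
$$\mathbb E|u\cdot x|-\mathbb E|w\cdot x|=\frac2\pi\int_0^\infty\frac{\Phi(\tau w)-\Phi(\tau u)}{\tau^2}\,d\tau.$$
Split the integral at $\tau_1=1/(2\omega+2\delta)$ and $\tau_2=c\sqrt p/\delta$, with $c$ small.

- For $|y|\le1/2$, the derivative of $\log\cos y+y^2/2$ is $O(|y|^3)$. So on $[0,\tau_1]$ the numerator has absolute value at most
$$C\tau^4e^{-\tau^2/2}\sum_j|u_j-w_j|\big(|w_j|^3+|u_j-w_j|^3\big)\le C\tau^4e^{-\tau^2/2}(\delta\omega^2+\delta^4).$$
- For $\tau\le\tau_2$, the inequality $D(\tau u)\ge D(\tau w)-\tau\delta$ extends (3) to $u$, with a smaller constant. So $[\tau_1,\tau_2]$ contributes at most $Ce^{-c\tau_1^2}\le C(\omega+\delta)^{10}$.
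- On any interval of length $\sqrt p$, let $\tau_0$ minimize $D(\tau u)$. Subadditivity gives $D(\tau u)\ge D((\tau-\tau_0)u)/2\ge c|\tau-\tau_0|$. Hence $|\Phi(\tau u)|$ has integral at most $C$ on that interval, and likewise for $w$. So $[\tau_2,\infty)$ contributes at most $C/(\tau_2\sqrt p)\le C\delta/p$.

Together with (2), these bounds prove (8).

Next, $\Delta_v\ge\delta(1-\cos(v\cdot x))-3|a|$, and (5) gives $\mathbb E|a|\chi_w\le C\rho^2$. By (6), $\mathbb E\Delta_v\chi_w\ge0.3\,\delta\rho$ if $c_0$ is small.

For a constant $A$ chosen in D.5, put
$$\kappa=A\sqrt{\alpha/\delta}=o(1),\qquad h_w=-\kappa(\chi_w-\mathbb E\chi_w).$$
Under $\mathbb E_w$, let the rows be independent with density $1+h_w$. Then
$$\mathbb E_w\Delta_v\le(1-0.3c_0A)\,\gamma.\tag{9}$$
The constants denoted by $C$ in D.4 and D.5 do not depend on $A$, since we may assume $\kappa\le0.1$.

### D.4 The first moment

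Let $P_w$ be the projection onto $w^\perp$. Define
$$\mu=\mathbb E_w[P_wxf_w(x)],\qquad G_w=\frac1{\sqrt N}\sum_i\big(P_wx_if_w(x_i)-\mu\big),$$
$$X_w=e^{-|G_w|^2/2\delta}\prod_i(1+h_w(x_i)).$$

For $t\perp w$ with $|t|\le1/2$, let $\varphi(t)=\mathbb E_we^{i(t\cdot x)f_w(x)}$ and $\zeta(t)=\sum_jw_j(\tan t_j-t_j)$. We claim that $|\mu|=\tilde O(1/p)$ and that, for some real $c_w=\tilde O(1)$,
$$\begin{aligned}|\varphi(t)|&=\Phi(t)\exp\big(\tilde O(|t|^2/p)+O(p^{-5})\big),\\ \arg\varphi(t)&=\mu\cdot t+c_w\zeta(t)+\tilde O(|t|^3p^{-3/2})+O(p^{-5}).\end{aligned}\tag{10}$$

For $|\tau|\le\log p$, write
$$\Phi(t+\tau w)=\Phi(t)\Phi(\tau w)\Psi,\qquad\Psi=\prod_j(1-\tan t_j\tan\tau w_j).$$
As a function of $\tau$, the even part of $\log\Psi$ is $\tilde O(|t|^2/p)$. Since $t\cdot w=0$, its odd part is
$$-\sum_jt_j(\tan\tau w_j-\tau w_j)-\tau\zeta(t)+\tilde O(|\tau||t|^3p^{-3/2}).\tag{11}$$
The linear form in (11) has norm $\tilde O(|\tau|/p)$, and $|\zeta(t)|\le\omega|t|^3$. Therefore the even part of $\Psi$ is $1+\tilde O(|t|^2/p)$, and its odd part again has the form (11).

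The real part of $\varphi$ is
$$\Phi(t)-\kappa\,\mathbb E_\tau\big[\Phi(t+\tau w)-\Phi(t)\Phi(\tau w)\big].$$
Frequencies $|\tau|>\log p$ are negligible by (3). So this equals $\Phi(t)(1+\tilde O(|t|^2/p))$, up to a negligible error.

The imaginary part is $\mathbb E[\psi(a)\sin(t\cdot x)]$, where $\psi(a)=(1+h_w)\operatorname{sgn}a$ is odd and has bounded variation. Convolve $\psi$ with a Gaussian of variance $2p^{-20}$. Writing $\psi$ as an integral of step functions and using (5), we see that this changes the expectation by $O(p^{-10})$. The smoothed function is
$$\int_0^\infty\sin(\tau a)\,g(\tau)\,e^{-\tau^2/p^{20}}\frac{d\tau}\tau,\qquad g(\tau)=\frac1\pi\int\cos(\tau y)\,d\psi(y)=O(1).$$
Moreover, $\mathbb E[\sin(\tau a)\sin(t\cdot x)]$ is minus the odd part of $\Phi(t+\tau w)$. Frequencies above $\log p$ are again negligible. Integrating (11) gives
$$\operatorname{Im}\varphi(t)=\Phi(t)\big(\mu'\cdot t+c_w\zeta(t)+\tilde O(|t|^3p^{-3/2})\big)+O(p^{-10}),$$
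with $\mu'\perp w$ and $|\mu'|=\tilde O(1/p)$. Also $\operatorname{Im}\varphi(t)=\mu\cdot t+O(|t|^3)$. Comparing the two at $|t|=p^{-4}$ shows that $|\mu-\mu'|=O(p^{-6})$. This proves (10).

The same computation with $\kappa=0$ gives
$$\operatorname{Ch}(w)=(\mathbb E|a|)\,w+\tilde O(1/p)\quad\text{in Euclidean norm}.\tag{12}$$

Now apply Fact 4 on $w^\perp$, with $t=\theta/\sqrt N$. The region $|t|>1/2$ contributes at most $e^{-\delta N/16}\le\delta^p$. Up to this error,
$$\mathbb EX_w=\Big(\frac\delta{1+\delta}\Big)^{(p-1)/2}\mathbb E_\theta\Big[e^{|\theta|^2/2}\big(\varphi(t)e^{-i\mu\cdot t}\big)^N;\ |t|\le\tfrac12\Big],$$
where $\theta\sim\mathcal N(0,P_w/(1+\delta))$. By (10), the integrand has modulus at most $2\exp\tilde O(|\theta|^2/p)$.

Outside an event of probability $e^{-p^{0.01}}$,
$$|\theta|^2\le2p,\qquad\|\theta\|_\infty\le p^{0.01},\qquad\Big|\sum_jw_j\theta_j^3\Big|\le p^{0.1}.$$
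The last bound follows from Gaussian hypercontractivity, since this cubic polynomial has mean zero and bounded variance. By Cauchy–Schwarz, the exceptional event contributes at most $e^{-p^{0.01}/3}$.

Off that event, $N\zeta(t)=O(p^{-0.4})$, so the integrand has argument $o(1)$. If also $\sum_j\theta_j^4\le Cp$, which holds with probability at least $1/2$, its modulus is at least $e^{-\tilde O(1)}$. Thus
$$\mathbb EX_w\ge z_0\,e^{-\tilde O(1)},\qquad z_0=\Big(\frac\delta{1+\delta}\Big)^{p/2}.\tag{13}$$

Finally, condition on any fixed set of at most $2N/3$ rows. Taking absolute values in Fact 4 and using (10) gives
$$\mathbb E_w\big[e^{-|G_w|^2/4\delta}\mid\text{these rows}\big]\le(C\delta)^{(p-1)/2}.\tag{14}$$

### D.5 Traps account for half of the first moment

Write $\Delta_v=\delta(v\cdot x)f_w+R_v$, now allowing $|v|\le1$. Then $|R_0|\le\delta^2|a|$, and
$$|R_v-R_{v'}|\le2\delta\,|(v-v')\cdot x|\ \mathbf 1\big\{|a|\le\delta\max(|v\cdot x|,|v'\cdot x|)\big\}.$$
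For $|z|\le1$, (5) and Cauchy–Schwarz give
$$\mathbb E\big[e^{|z\cdot x|/2};|a|\le\delta|v\cdot x|\big]\le\sum_{k\ge1}e^{-(k-1)/2}\,\mathbb E\big[e^{(|z\cdot x|+|v\cdot x|)/2};|a|\le k\delta\big]\le C\delta.$$
Hence $\mathbb E_w|R_v-R_{v'}|^k\le C\delta\,k!\,(4\delta|v-v'|)^k$. By Bernstein's inequality, a centered sum of at most $N$ such increments exceeds $C\delta|v-v'|(\sqrt{N\delta y}+y)$ in absolute value with probability at most $2e^{-y}$. The same holds for $R_0$, with $|v-v'|$ replaced by $1$.

Let $B\ge1$. Apply this bound along $2^{-j}$-nets of the unit ball, with $y=(B+Cj)p$ at level $j\ge1$. For any fixed set $I$ of rows, with $\mathbb E_w$-probability at least $1-e^{-Bp}$,
$$\sup_v\frac1N\Big|\sum_{i\in I}\big(R_v(x_i)-\mathbb E_wR_v\big)\Big|\le CB\gamma.\tag{15}$$
Since $N\mathbb Eh_w^2\le CA^2p$, Markov's inequality gives, with the same probability,
$$\prod_{i\in I}(1+h_w(x_i))\le e^{(CA^2+B)p}.\tag{16}$$

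Split the rows into two halves. Let $\mathcal E_w$ be the event that $|G_w|^2\le4B\delta p$ and that (15) and (16) hold on both halves. If the first condition fails, then $e^{-|G_w|^2/2\delta}\le e^{-Bp}e^{-|G_w|^2/4\delta}$. For a failure on one half, we condition on that half. In all cases (14) applies, so
$$\mathbb E[X_w;\mathcal E_w^c]\le5e^{-Bp}(C\delta)^{(p-1)/2}\le\tfrac12\mathbb EX_w$$
for a large absolute constant $B$.

On $\mathcal E_w$, (9) gives
$$\frac1N\sum_i\Delta_v(x_i)\le\big(1-0.3c_0A+2\sqrt B+CB\big)\gamma$$
for all unit $v\perp w$. Fix $A$ so that the right side is at most $-2\gamma$. Then on $\mathcal E_w$, the vector $w$ is a $2\gamma$-trap and $X_w\le e^{O(p)}$.

### D.6 The second moment

We prove that
$$\iint\mathbb E[X_wX_{w'}]\,d\!\operatorname{vol}(w)\,d\!\operatorname{vol}(w')\le z_0^2\,e^{o(\delta p)},\tag{17}$$
where both integrals are over regular vectors.

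Under $\mathbb E_*$, let the rows be independent with density proportional to $(1+h_w)(1+h_{w'})$. This density lies in $[1/2,2]$, and
$$\mathbb EX_wX_{w'}\le e^{N\mathbb Eh_wh_{w'}}\,\mathcal I,\qquad\mathcal I=\mathbb E_*e^{-(|G_w|^2+|G_{w'}|^2)/2\delta}.\tag{18}$$
The first factor is always at most $e^{Cp}$.

**Covariance.** Let $\Sigma$ be the covariance of $Y=(P_wxf_w,P_{w'}xf_{w'})\in\mathbb R^{2p}$ under $\mathbb E_*$. Put
$$r=\mathbb E_*f_wf_{w'},\qquad\lambda=1-|r|,\qquad\Sigma^0=\begin{pmatrix}I&rI\\rI&I\end{pmatrix}.$$
Before projecting and centering, the second moment matrix differs from $\Sigma^0$ only in off-diagonal entries. These differences are degree two Fourier coefficients of bounded functions. Projecting and centering add a matrix of bounded rank and bounded norm. Parseval's identity and the Hoffman–Wielandt inequality therefore show that the ordered eigenvalues satisfy
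$$\sum_j(\lambda_j-\lambda_j^0)^2\le C,\qquad\Big|\sum_j(\lambda_j-\lambda_j^0)\Big|\le C.\tag{19}$$

**A bound for $\mathcal I$.** Suppose $\lambda\ge\alpha$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with $\lambda_j\ge\lambda/2$. Its codimension $J$ is at most $C/\lambda^2$. Projecting $(G_w,G_{w'})$ onto $V$ can only increase $\mathcal I$.

For $t\in V$, let $\xi=t\cdot(Y-Y')$, where $Y'$ is an independent copy of $Y$. This variable is subgaussian with parameter $C|t|$, and $\mathbb E_*\xi^2=2t^T\Sigma t\ge\lambda|t|^2$. Splitting at $\xi^2=C|t|^2\log(1/\alpha)$ gives $\mathbb E_*\xi^4\le C|t|^2\log(1/\alpha)\,t^T\Sigma t$. Since $|\mathbb E_*e^{it\cdot Y}|^2=\mathbb E_*\cos\xi$,
$$|\mathbb E_*e^{it\cdot Y}|\le\exp\Big(-\tfrac12t^T\Sigma t\,\big(1-C|t|^2\log(1/\alpha)\big)\Big).$$

Apply Fact 4 on $V$, with $t=\theta/\sqrt N$, and put
$$\Pi=\prod_{\lambda_j\ge\lambda/2}\Big(\frac\delta{\lambda_j+\delta}\Big)^{1/2}\ge(\delta/5)^p.$$

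- The region $|t|^2\le\alpha^{1-\varepsilon/2}$ contributes at most $e^{o(\delta p)}\Pi$, because $|t|^2\log(1/\alpha)=o(\delta)$ there.
- The region $\alpha^{1-\varepsilon/2}<|t|^2\le\alpha^{\varepsilon/2}$ contributes at most $4^p\exp(-\lambda p\alpha^{-\varepsilon/2}/16)\,\Pi$.
- The remaining region contributes at most $\exp(-p\alpha^{-\varepsilon/2}/4)\le\Pi$.

Thus
$$\mathcal I\le C^p\Pi,\qquad\text{and}\qquad\mathcal I\le e^{o(\delta p)}\Pi\ \text{ if $\lambda$ is bounded away from }0.\tag{20}$$
The same argument for $G_w$ alone, with $\Sigma^0=I$, gives $\mathcal I\le C^p\delta^{p/2}$ for every pair.

Write $q=w\cdot w'$ and $s=\sqrt{1-q^2}$. The angle between $w$ and $w'$ has density at most $C\sqrt p\,s^{p-2}$.

**Nearly parallel pairs.** If $s\le\delta^{1/2+\varepsilon/4}$, the last bound on $\mathcal I$ gives
$$\mathbb EX_wX_{w'}\le z_0^2\,C^ps^{-(1-\varepsilon/3)p}.\tag{21}$$

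Otherwise $s\ge p^{-1/2+0.2\varepsilon}$ by (2). Then (12) and Hölder's inequality give, for either sign,
$$s/2\le|\operatorname{Ch}(w)\mp\operatorname{Ch}(w')|\le C_\varepsilon\Pr[f_w\ne\pm f_{w'}]^{1/(1+\varepsilon/10)}.$$
So $\lambda\ge c_\varepsilon s^{1+\varepsilon/10}\ge\alpha$ and $J=O(p^{1-0.3\varepsilon})$. By (19), at least $p-C$ eigenvalues are at least $1/2$. Hence $\Pi\le C^p\delta^{p-J/2}\lambda^{-p/2-C}$. By (20), inequality (21) holds in this case too, with $C$ depending on $\varepsilon$.

We may therefore fix $s_0=s_0(\varepsilon)>0$ such that pairs with $s\le s_0$ contribute at most $z_0^2$ to (17). By (4) and (21), resonant pairs with $s>s_0$ also contribute at most $z_0^2$.

**The remaining pairs.** Constants may now depend on $s_0$. We have $|r-\mathbb Ef_wf_{w'}|\le C\kappa\delta$. Fact 5 and strict convexity of $\arcsin$ on $[0,1]$ give
$$|r|\le(1-c_1)|q|+e_0,\qquad e_0=C(\omega+\sqrt{\alpha\delta}),$$
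where $c_1>0$ and $pe_0^2=o(\delta p)$. In particular, $\lambda$ is bounded away from zero and $J=O(1)$.

Expand $\log(\lambda_j+\delta)$ around $\lambda_j^0$. Since $(\lambda_j^0+\delta)^{-1}=(1+\delta)^{-1}+O(|r|)$, (19) bounds the total first order term by $C+C|r|\sqrt p$. It bounds the total remainder by $C$. Thus
$$\Pi\le z_0^2\,\delta^{-C}(1-r^2)^{-p/2}e^{C|r|\sqrt p}.$$
By (7), $N\mathbb Eh_wh_{w'}\le C\delta p(q^2+\omega^2)$. Including the density of the angle, the integrand in (17) is at most
$$z_0^2\,e^{o(\delta p)}\Big(\frac{1-q^2}{1-r^2}\Big)^{p/2}e^{C|r|\sqrt p+C\delta pq^2}.$$
Finally,
$$\log\frac{1-q^2}{1-r^2}\le-c_1q^2+Ce_0^2,\qquad C|r|\sqrt p\le\tfrac14c_1pq^2+o(\delta p).$$
For small $\delta$, the total coefficient of $pq^2$ is negative. This proves (17).

### D.7 Completion of the proof

Let $X=\int X_w\mathbf 1_{\mathcal E_w}\,d\!\operatorname{vol}(w)$, integrating over regular vectors. By (13) and D.5, $\mathbb EX\ge z_0e^{-\tilde O(1)}$. By (17) and the Paley–Zygmund inequality,
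$$\Pr[X\ge\mathbb EX/2]\ge e^{-o(\delta p)}.$$
By D.5, $X\le e^{Cp}\operatorname{vol}\{2\gamma\text{-traps}\}$. The lemma follows. ∎

## E Proof of Theorem 3

Write $\Delta_{w,v}$ for the function in D.3, now for any unit $w$. Let $\nu_w$ be the uniform probability measure on unit vectors orthogonal to $w$. Put $\beta=6\alpha\log(1/\alpha)/\gamma$ and
$$W=\log\int\Big[1+\int\exp\Big(\beta\sum_i\Delta_{w,v}(x_i)+2\beta N\gamma\Big)\,d\nu_w(v)\Big]^{-1}d\!\operatorname{vol}(w).$$
Then $e^W\ge\frac12\operatorname{vol}\{2\gamma\text{-traps}\}$.

**Concentration.** Let $W_i$ be obtained by omitting the summand $\Delta_{w,v}(x_i)$. We can write
$$W-W_i=\log\Big\langle1\big/\langle e^{\beta\Delta_{w,v}(x_i)}\rangle_w\Big\rangle .$$
Both brackets are averages under probability measures that do not depend on $x_i$. The inner measure has an extra atom, at which $\Delta=0$. Jensen's inequality gives
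$$|W-W_i|\le\log\big\langle\langle e^{\beta|\Delta_{w,v}(x_i)|}\rangle_w\big\rangle.$$

Now $\beta\delta=6\sqrt{\alpha/\delta}\log(1/\alpha)\le1$ and $|\Delta_{w,v}|\le\delta(|v\cdot x|+|w\cdot x|)$. A second use of Jensen's inequality gives $\mathbb E_{x_i}e^{|W-W_i|/\beta\delta}\le C$. The Doob martingale of $W$ therefore has conditionally subexponential differences with parameter $C\beta\delta$. For $y=\varepsilon p\log(1/\alpha)/10$, Bernstein's inequality for martingales yields
$$\Pr[|W-\mathbb EW|\ge y]\le2\exp\Big(-c\min\Big\{\frac{y^2}{N\beta^2\delta^2},\frac y{\beta\delta}\Big\}\Big)\le2e^{-c\varepsilon^2\delta p}.$$

Apply Lemma 3 with $\eta=c\varepsilon^2/2$. Since $\delta p\to\infty$, its event intersects $\{|W-\mathbb EW|<y\}$. This gives $\mathbb EW\ge\frac p2\log\delta-Cp-y$. Hence w.h.p.
$$e^W\ge\delta^{p/2}e^{-Cp}\alpha^{\varepsilon p/5}.\tag{22}$$

**Counting.** Assume also the event in Fact 2. Then $v\mapsto N^{-1}\sum_i\Delta_{w,v}(x_i)$ is $2\delta$-Lipschitz. If $w$ is not a $\gamma$-trap, this function exceeds $-3\gamma/2$ on a cap of radius $\gamma/(4\delta)\ge\alpha$. That cap has $\nu_w$-measure at least $\alpha^{2p}$. The inner integral defining $W$ is then at least $\alpha^{2p}e^{\beta N\gamma/2}=\alpha^{-p}$.

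Such vectors contribute at most $\alpha^p$ to $e^W$. So the $\gamma$-traps have volume at least half the right side of (22).

A cap of radius $3\delta$ has volume at most $(C\delta)^{p-1}$. For small $\alpha_0$ and large $p$, a maximal $3\delta$-separated set of $\gamma$-traps therefore has size at least
$$\delta^{1-p/2}e^{-Cp}\alpha^{\varepsilon p/5}\ge\alpha^{-(1/2-\varepsilon)p}.$$
By Lemma 2, these traps give distinct stable states. ∎

## F Proof of Lemma 4

**Construction.** Put
$$L=\min\{K,\lceil5\log_2p\rceil\},\qquad g=Q/2^L,\qquad r=p-16-2L.$$
Then $g$ is even and $g=o(Q)$. Let $M$ be the largest multiple of $g$ not exceeding $Q/(40\sqrt{p\log Q})$. Either $g=100$ or $g\le Q/p^5$, so $M$ is at least half this bound. Let $\Lambda$ be an odd integer within $1$ of $0.14Q^2+(2g^2+1)/3$.

We define $n$ by writing $n\cdot x=T+Y+Y'+U$, where the four terms use disjoint coordinates.

- $T=(Q/100)(239B-617x_0)$, where $B$ is the sum of eleven coordinates and $x_0$ denotes a twelfth.
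- $Y$ and $Y'$ each have weights $g,2g,\dots,2^{L-1}g$. Each is uniform on the odd multiples of $g$ in $(-Q,Q)$.
- $U$ has $r$ *free* weights in $\{1,\dots,M\}$ and four further integer weights. By Lagrange's four-square theorem, we choose the latter so that the squares of all weights of $U$ sum to $\Lambda$.

Since $\Lambda$ is odd, $U$ is odd. The other terms are even, so $n$ has odd coordinate sum.

The four further weights have total absolute value at most $2\sqrt\Lambda<0.8Q$. Hoeffding's inequality for the free weights gives $\Pr[|U|\ge Q]\le2Q^{-32}$. The identities below are exact when $|U|<Q$. On the complement, both sides are $O(1+U^2/Q^2)$, so it contributes $O(Q^{-10})$ to each expectation.

Let $U^*$ be the odd multiple of $g$ nearest to $U$, and let $R=U-U^*$.

**The coordinates outside $T$.** We have $T=\pm Q$ when $(B,x_0)=\pm(3,1)$. Each of these events has probability $\frac12\binom{11}4 2^{-11}=b$. In all other cases $|T|\ge3.78Q$, and $T$ determines the sign.

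Given $T=\pm Q$, the sum $T+Y$ is uniform on the odd multiples of $g$ in $(-2Q,2Q)$. The average of $f_n$ over this sum is $(Y'+U^*)/(2Q)$. Thus, for a coordinate $j$ of $Y'$ or $U$,
$$\operatorname{Ch}(n)_j=\frac bQ\big(n_j-\mathbb E[x_jR]\big)+O(Q^{-10}).\tag{23}$$
In this section $x_j$ denotes coordinate $j$ of $x$. The term $\mathbb E[x_jR]$ vanishes for coordinates of $Y'$. By symmetry, (23) also holds for coordinates of $Y$.

**The coordinates of $T$.** Let $\vartheta=\mathbb E[f_n\mid T=Q]$. Averaging over $Y$ and then over $Y'$ uses the identities
$$\mathbb E_Y\operatorname{sgn}(Q+Y+Y'+U)=1-\frac{\max\{0,-Y'-U^*\}}Q,\qquad\mathbb E_{Y'}|Y'+U^*|=\frac{Q^2+U^{*2}-g^2}{2Q}.$$
Since $Y'+U^*$ is symmetric,
$$\vartheta=\frac34-\frac{\mathbb EU^{*2}-g^2}{4Q^2}+O(Q^{-10}).\tag{24}$$

To compute the Chow coordinates, we may condition on $x_0=1$. The conditional mean of $f_n$ is then $1$ for $B\ge5$, $\vartheta$ for $B=3$, and $-1$ for $B\le1$. In units of $1/2048$, these events have probabilities $232$, $330$ and $1486$. Their contributions to $\mathbb EB$ are $1320$, $990$ and $-2310$.

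Up to $O(Q^{-10})$, the Chow coordinate of $x_0$ and that of each summand of $B$ are therefore
$$b(2\vartheta-7.6)\qquad\text{and}\qquad b(2+6\vartheta/11).\tag{25}$$
At $\vartheta=0.715$, these equal $-6.17b$ and $2.39b$. These are exactly the corresponding coordinates of $bn/Q$.

**The rounding errors.** The variable $R$ is a sawtooth function on the $g$ odd residues modulo $2g$. Over these residues, $R$ has mean zero and $R^2$ has mean $(g^2-1)/3$. Summation by parts bounds their Fourier coefficients at $e^{i\pi\ell U/g}$, for $0<|\ell|\le g/2$, by $Cg/|\ell|$ and $Cg^2/|\ell|$. Hence
$$|\mathbb Ex_jR|\le C\mathcal E,\qquad\Big|\mathbb ER^2-\frac{g^2-1}3\Big|\le Cg\,\mathcal E,$$
where
$$\mathcal E=\sum_{\ell=1}^{g/2}\frac g\ell\sum_{k\text{ free}}\ \prod_{i\text{ free},\,i\ne k}|\cos(\pi\ell n_i/g)|.$$

Choose the free weights independently and uniformly. Let $d\ge2$ be the denominator of $\ell/g$ in lowest terms. Since $g$ divides $M$, each factor has expectation
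$$\frac1d\sum_{k=0}^{d-1}|\cos(\pi k/d)|\le\min\Big\{\frac1{\sqrt2},\ \frac2\pi+\frac2d\Big\}.$$
At most $p^2$ values of $\ell$ have $d\le p$, and for these $g/\ell\le p$. Since $r=p-O(\log p)$,
$$\mathbb E\mathcal E\le p^42^{-(r-1)/2}+Q\,p^{O(1)}(2/\pi)^p\le\tfrac12p^{-3},$$
provided the constant in the hypothesis on $Q$ is large enough. So at least $M^r/2$ choices have $\mathcal E\le p^{-3}$.

For each such choice,
$$\mathbb EU^{*2}=\Lambda-2\,\mathbb E[UR]+\mathbb ER^2=0.14Q^2+g^2+O(1+pQ\mathcal E).$$
By (24), $\vartheta=0.715+o(1/Q)$. Equations (23) and (25) now give $\|\operatorname{Ch}(n)-bn/Q\|_1=o(1/Q)$. ∎

## G Proof of Theorem 4

Let $Q$ be the largest number of the form $100\cdot2^K$ not exceeding
$$\min\Big\{c\sqrt{N/(p\log N)},\ p^{-C}(\pi/2)^p\Big\},$$
where $c$ is small. Since $N\ge p^{2+\varepsilon}$, Lemma 4 applies. Fix one of its vectors $n$. As $n\cdot x$ is odd,
$$f_n(x)\,\operatorname{Ch}(n)\cdot x\ge b/(2Q)\qquad\text{for every }x\in\{\pm1\}^p.$$

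Put $\sigma_i=f_n(x_i)$. Given the row $x_i$, the terms $\sigma_i\sigma_j\,x_i\cdot x_j$, for $j\ne i$, are independent. They have mean at least $b/(2Q)$ and are subgaussian with parameter $C\sqrt p$. Their sum is positive except with probability $\exp(-c'N/(pQ^2))\le N^{-2}$. Hoeffding's inequality also gives $\|m(\sigma)-\operatorname{Ch}(n)\|_\infty<b/(4Q)$, except with probability at most $1/N$.

Thus, with probability at least $1-2/N$, the state $\sigma$ is stable and $n$ is recovered by rounding $Qm(\sigma)/b$. By Markov's inequality, w.h.p. this holds for at least half of the vectors in Lemma 4. The resulting states are distinct, so
$$\log Z\ge(p-C\log p)\log\frac Q{C\sqrt{p\log Q}}-\log2.$$
The logarithm containing $Q$ is at least
$$\min\Big\{\tfrac12\log(N/p^2)-\log\log N,\ p\log(\pi/2)-C\log p\Big\}-C.$$
Since $N\ge p^{2+\varepsilon}$, the subtracted terms are of lower order. ∎
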